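# Removing End Components from Concurrent Stochastic Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concurrent stochastic reachability games whose exits carry variable values. We ask when the value, as a function of these parameters, can be computed by a game without end components. The new game may have real transition probabilities and terminal payoffs that are affine in the parameters, and its value may be rescaled. For turn-based games this is always possible, but a one-state version of rock–paper–scissors shows that for concurrent games it is not. We prove that it is possible exactly when some game computing the function makes naïve bounded value iteration converge faster than every inverse polynomial, uniformly in the parameters. Equivalently, the function is composed of affine functions and homogenised Nash functions. In that case the original exits suffice, after an initial lottery of arbitrarily small probability. For at most two parameters we obtain an exact test: along every analytic arc, the value must lie in the Arf closure of the arc.

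## 1 Introduction

In a *concurrent stochastic game*, two players repeatedly choose moves at the same time, and the pair of moves determines a distribution over successor states. Player $\mathscr R$ wants to reach a target, and player $\mathscr S$ wants to prevent this. *Value iteration* (VI) approaches the value from below [11]. A stopping criterion also needs upper bounds, and the naïve way to get them is to run the same iteration from above.

Eisentraut, Křetínský and Rotar [12] show that this works in games without *end components* (ECs), the sets of states in which the players can jointly stay forever. For the other games they propose to *deflate* the upper bound inside ECs, as was done for turn-based games in [16]. Grobelna, Křetínský and Weininger [13] found that this procedure need not converge, and gave a new one.

In Markov decision processes there is a simpler remedy. Each maximal EC is collapsed once, in a way that is valid whatever the values of its exits are [10, 14]. We ask for the concurrent counterpart, allowing far more than collapsing:

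> When is the value of a concurrent game, as a function of the values of its exits, also computed by a game without ECs?

For turn-based games the answer is "always". Their value is a finite maximum of minima of affine functions, so an acyclic game computes it.

**Our Approach.** The values of EC-free games need not be smooth. We show that their singularities all come from one operation, $(a,b)\mapsto |a|\,\varphi(b/|a|)$, where $\varphi$ is analytic and algebraic. We call the functions generated by it *conical*.

The main step is an implicit function theorem for conical functions, proved by resolution of singularities. It applies to the Bellman equations whenever naïve bounded VI converges quickly. Reversing the blow-ups of that proof then builds an EC-free game.

Our results are as follows. Throughout, transition probabilities are real, terminal payoffs are affine in the parameters, and a game computes a function up to a fixed increasing affine rescaling.

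- There is a one-state game whose EC cannot be removed. In every game that computes its value function, VI has worst-case error $\Omega(k^{-3})$ after $k$ steps (Theorem 1).
- For any number of parameters, three properties of a value function are equivalent: it is computed without ECs, it is computed with uniformly fast naïve bounded VI, and it is conical (Theorem 2).
- In that case the original exits suffice, after an initial lottery of arbitrarily small probability (Theorem 3).
- Removability implies a condition along arcs, expressed by Arf rings. For at most two parameters this condition is also sufficient (Theorem 4).

**Further Related Work.** The closest characterisation that we know is due to Ashkenazi-Golan, Solan and Zseleva [6]. The values of one-shot matrix games with entries polynomial in one variable are the continuous piecewise rational functions. Akian, Gaubert and Hochart [1] approximate payment-free Shapley operators by finite minimax expressions, whereas we ask for exact representations. Asadi and Chatterjee realise all real algebraic numbers as values [4], and prove PosSLP-hardness already for halting games [5]. Fractional exponents in stochastic games go back to Bewley and Kohlberg [7].

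That some ECs do not disturb naïve convergence is observed in [13]. The lower bounds for VI in [15] concern particular games, whose value is 1, while Theorem 1 concerns all games with a given value function. A recent preprint [23] approximates values in polynomial time. Our question is about exact equivalence for all exit values at once.

## 2 Stochastic Games

Fix $n\ge1$ and the parameter set $W=[0,1]^n$. Norms are maximum norms.

**Definition 1 (Open Game).** An *open game* has finite sets $S$ of inner states and $T$ of terminals. At each inner state, each player has a finite nonempty set of moves, and each pair of moves gives a distribution on $S\cup T$. Each terminal $\tau$ has an affine *payoff* $p_\tau\colon W\to[0,1]$. The game has *standard terminals* if their payoffs are $0,1,w_1,\dots,w_n$.

Standard terminals represent a sink, a target, and $n$ exits from which the target is reached with probabilities $w_1,\dots,w_n$.

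**Semantics.** Player $\mathscr R$ maximises the expected payoff, and infinite plays pay $0$. For $z\in\mathbb R^S$, let $\mathsf{Pre}_w(z)(s)$ be the value of the matrix game at $s$ in which successors are worth $z$ or $p(w)$. This operator is monotone and nonexpansive. The value $\mathsf{val}(w)$ is its least fixpoint in $[0,1]^S$ [11], so it is semialgebraic in $w$. It is also Lipschitz, being a sup-inf of affine functions with bounded slopes.

A *value function* is a function $w\mapsto\mathsf{val}(w)(s)$. A game *computes* $g\colon W\to\mathbb R$ if $g=\alpha\,\mathsf{val}(\cdot)(s)+\beta$ for a state $s$ and constants $\alpha>0$ and $\beta$.

**End Components.** An EC is a nonempty set of inner states that is strongly connected by move pairs whose successors all lie in the set. A single state counts if some move pair surely returns to it.

In an EC-free game, a terminal is reached within $|S|$ steps with probability bounded away from $0$, whatever the players do. So $\mathsf{Pre}^{|S|}$ is a contraction, and the value $\Phi(p)$ of a state is defined for arbitrary real payoffs $p$. We call $\Phi$ an *EC-free form*. It satisfies
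$$\Phi(\lambda p+\mu)=\lambda\Phi(p)+\mu\qquad(\lambda\ge0,\ \mu\in\mathbb R).\tag{1}$$
EC-free forms include averages, maxima, minima and values of matrix games, and they are closed under substitution. Exchanging the players and negating the payoffs negates the value.

## 3 Value Iteration

Let $\mathsf L^k(w)=\mathsf{Pre}_w^k(\mathbf 0)$ and $\mathsf U^k(w)=\mathsf{Pre}_w^k(\mathbf 1)$. The worst-case precision of naïve bounded VI is
$$\mathsf{gap}_k=\max_{w\in W}\|\mathsf U^k(w)-\mathsf L^k(w)\|.$$
In EC-free games it decreases geometrically.

### 3.1 Lower Bound

**Example 1.** The players play rock–paper–scissors and repeat after a tie. If $\mathscr S$ plays $j\in\mathbb Z_3$, the payoff is $p_j$ when $\mathscr R$ wins and $q_j$ when $\mathscr R$ loses. Suppose that $\max_jq_j<z<\min_jp_j$ and
$$\prod_j(p_j-z)=\prod_j(z-q_j).\tag{2}$$
Then the equations $\rho_{j+1}(p_j-z)=\rho_{j-1}(z-q_j)$ have a positive solution. Playing it ends the game almost surely, with expected payoff $z$ against every opponent. Player $\mathscr S$ has such a strategy too, so the value is $z$.

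Take $p=(1,1,1)$ and $q=(0,w,w)$. The value $g_0(w)$ solves $(1-z)^3=z(z-w)^2$ in $[w,1]$. Hence
$$g_0(1-t)=1-t+t^{3/2}+O(t^2).$$

**Theorem 1.** *If a game computes $g_0$ at state $s$, there is $c>0$ such that*
$$\max_{w}\big(\mathsf{val}(w)(s)-\mathsf L^k(w)(s)\big)\ge c\,k^{-3}\qquad\text{for all }k\ge1.$$
*In particular, no EC-free game computes $g_0$.*

*Proof Sketch.* The linear approximation of the value has an error of order $t^{3/2}$. Its Bellman residual is a rational function of $t$, and must therefore be $O(t^2)$. See Appendix B.1.

Deflating changes only the upper bound, so it cannot overcome this obstacle.

### 3.2 Upper Bound

A *Nash function* is an analytic semialgebraic function on an open set [9].

**Definition 2 (Conical Function).** The *conical* functions on $\mathbb R^n$ form the smallest vector space that contains the affine functions and has the following property. If $a,b_1,\dots,b_l$ are conical, $|b_i|\le|a|$ for all $i$, and $\varphi$ is Nash near $[-1,1]^l$, then
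$$\theta(a,b)=|a|\,\varphi(b_1/|a|,\dots,b_l/|a|)\tag{3}$$
is conical. Here $\theta=0$ where $a=0$. A function on a subset of $\mathbb R^n$ is conical if it is the restriction of such a function.

Examples are $|w_1|$ and $\sqrt{w_1^2+w_2^2}$, as well as $w_1w_2/(w_1+w_2)$ on $[0,1]^2$.

**Theorem 2 (Removability).** *For a value function $g$, the following are equivalent.*

- *(a) Some EC-free game computes $g$.*
- *(b) Some game that computes $g$ satisfies $\mathsf{gap}_k=O(k^{-d})$ for every $d$.*
- *(c) The function $g$ is conical.*

*Proof Sketch.* Under (b), the distance of a vector from the value is at most a constant times its Bellman residual. The residual is conical, and our implicit function theorem gives (c). For (a), we realise Nash functions by contracting feedback and assemble the pieces with maxima and minima. See Appendices B.2 and B.3.

We call such a function *removable*. The theorem is a converse to the convergence result of [12]: if naïve bounded VI converges geometrically on a game, uniformly in $w$, then the game can be replaced by an EC-free one.

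The freedom to use new terminal payoffs is almost unnecessary. Let $\Sigma$ be the simplex of affine functions spanned by $0,1,w_1,\dots,w_n$, and let $\ell$ be its barycentre. A *tangent* of $g$ is its first-order Taylor polynomial at a point near which $g$ is smooth.

**Theorem 3 (Keeping the Exits).** *Let $g$ be a removable value function of a game with standard terminals. For every $\eta\in(0,1)$, the function $(1-\eta)g+\eta\ell$ is exactly a value function of an EC-free game with standard terminals. If the tangents of $g$ lie in a compact subset of the interior of $\Sigma$, this also holds for $\eta=0$.*

The function $(1-\eta)g+\eta\ell$ is the value of the original game preceded by a single lottery, which picks a random terminal with probability $\eta$. It determines $g$ exactly. The proof is in Appendix B.3.

## 4 Testing Along Arcs

Example 1 suggests that fractional exponents are the obstruction to removal. The full obstruction is finer, and it is known from the theory of curve singularities [2, 17].

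**Definition 3 (Arf Closure).** An *Arf ring* is a $t$-adically closed $\mathbb R$-subalgebra $A\subseteq\mathbb R[[t]]$ such that $bc/a\in A$ whenever $a,b,c\in A$, $a\neq0$, and $\operatorname{ord}b,\operatorname{ord}c\ge\operatorname{ord}a$. For an analytic arc $\gamma$, let $\mathsf{Arf}(\gamma)$ be the smallest Arf ring containing its components.

**Theorem 4 (Arc Test).** *If a value function $g$ is removable, then $g\circ\gamma\in\mathsf{Arf}(\gamma)$ for every analytic arc $\gamma\colon[0,\varepsilon)\to W$. For $n\le2$ the converse holds. For $n=1$, the function $g$ is removable if and only if all its one-sided Puiseux expansions have only integer exponents.*

*Proof Sketch.* Operation (3) preserves Arf rings. In the plane, blowing up points suffices to resolve $g$, and the arc condition passes through such blow-ups. See Appendix C.

**Example 2.** In Example 1, take $p=(w_1,w_1,w_1)$ and $q=(0,-w_2,-1)$. Before play begins, $\mathscr S$ may stop with payoff $w_2$. (The map $u\mapsto(u+1)/2$ brings all payoffs into $[0,1]$.) The value is $g=\min(w_2,z)$, where $z\in[0,w_1]$ solves
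$$(w_1-z)^3=z(z+w_2)(z+1).\tag{4}$$
Along every analytic arc, $g$ is a power series with integer exponents, as we verify in Appendix C. However, along $\gamma=(t^5,t^7)$ it has order $8$, while
$$\mathsf{Arf}(\gamma)\subseteq\mathbb R+\mathbb Rt^5+\mathbb Rt^7+t^9\mathbb R[[t]].\tag{5}$$
So $g$ is not removable.

## 5 Conclusion and Future Work

In concurrent games, ECs add expressive power. We have characterised the value functions that do not need them, and these are the functions that admit uniformly fast naïve bounded VI.

Our construction gives no bound on the size of the new game. We also leave open whether the arc test is sufficient for $n\ge3$, and exactly when $\eta=0$ is possible in Theorem 3.

## A Additional Notation

We use semialgebraic choice, curve selection and Puiseux expansions as in [9].

### A.1 Conical Functions

Conical functions are semialgebraic and closed under composition. They are Lipschitz, because (3) has bounded gradient as a function of $(|a|,b)$ on a convex cone. They are closed under absolute values, hence under maxima and minima. We use three further facts.

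*Extension.* If $|b_i|\le|a|$ holds only on a subset, replacing $a$ by $\max(|a|,|b_1|,\dots,|b_l|)$ extends (3) from that subset to a conical function. Taking $a$ constant shows that products are conical on bounded sets, and that Nash functions are locally conical.

*Locality.* Conical representations near the points of a compact set can be joined by a partition of unity, made of products of one-dimensional hat functions.

*Homogenisation.* If $F$ is conical, there is a conical $\hat F$ with $\hat F(r,ru)=rF(u)$ for $r>0$. It arises by replacing the constant function $1$ with $r$ in the construction of $F$.

### A.2 Corners and Blow-ups

A *corner* $Q$ is the germ at $0$ of a set $\{\xi\in\mathbb R^n:\xi_i>0\text{ for }i\in J\}$, where $J$ may be empty. The hyperplanes $\xi_i=0$ with $i\in J$ are its *walls*. At each point of a cube, the interior of the cube is a corner after translation and sign changes.

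Let $I\subseteq\{1,\dots,n\}$ be nonempty and put $r=\|\xi_I\|$. A *direction* is a limit $\omega$ of $\xi_I/r$ as $\xi\to0$ in $Q\setminus\{r=0\}$. The directions form a compact set. A *sector* around $\omega$ consists of the points of $Q$ with $\xi$ near $0$ and $\xi_I/r$ near $\omega$.

For each $\omega$, fix $i_0\in I$ with $|\omega_{i_0}|=1$, and use the coordinates
$$\xi'_{i_0}=e:=\omega_{i_0}\xi_{i_0},\qquad \xi'_i=\xi_i/e-\omega_i\quad(i\in I\setminus\{i_0\}),\qquad \xi'_i=\xi_i\quad(i\notin I).$$
These are local coordinates on the blow-up of $\{\xi_I=0\}$. In them, the sectors around $\omega$ form a corner $Q_\omega$, with $e>0$. The *transform* of a function $f$ on $Q$ is $f_\omega=f/e$, regarded as a function on $Q_\omega$.

**Definition 4.** The *resolvable* functions form the smallest class of continuous function germs on corners that

1. contains the zero functions;
2. is closed under adding Nash germs, and under Nash coordinate changes between corners;
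3. contains a continuous $f$ whenever, for some $I$, it contains all transforms $f_\omega$.

## B Proofs for Value Iteration

By nonexpansiveness, $\|\mathsf{Pre}_w^k(z)-z\|\le k\|\mathsf{Pre}_w(z)-z\|$. By monotonicity, $\mathsf L^k\le\mathsf{Pre}_w^k(z)\le\mathsf U^k$ for $z\in[0,1]^S$.

### B.1 Proof of Theorem 1

The vector $v(t)=\mathsf{val}(1-t)$ is Lipschitz and semialgebraic, so it has a right derivative at $0$. Put $z(t)=v(0)+tv'(0)$. For small $t>0$ we have $z(t)\in[0,1]^S$ and
$$\|\mathsf{Pre}_{1-t}(z(t))-z(t)\|\le2\|z(t)-v(t)\|=o(t).$$
The value of a matrix game is always one of finitely many rational functions of its entries [21]. So, for small $t>0$, each coordinate of the residual is a single rational function of $t$. The residual therefore has norm at most $Ct^2$, and $\mathsf L^k(1-t)\le z(t)+Ckt^2$.

On the other hand, $v(t)(s)-z(t)(s)\ge c_1t^{3/2}$ for some $c_1>0$ and all small $t$. Take $t=(c_2/k)^2$, with $c_2>0$ small and $Cc_2\le c_1/2$. The error at $s$ is then at least $c_1c_2^3k^{-3}/2$. ∎

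### B.2 From Fast Convergence to Conical Functions

**Lemma 1.** *If $\mathsf{gap}_k=O(k^{-d})$ for every $d$, there is $C$ such that $\|z-\mathsf{val}(w)\|\le C\|\mathsf{Pre}_w(z)-z\|$ for all $w\in W$ and $z\in[0,1]^S$.*

*Proof.* Otherwise there are semialgebraic $w(t),z(t)$, for $0<t<1$, whose error $E(t)$ and residual norm $E'(t)$ satisfy $E'(t)<tE(t)$. As $E$ is positive and semialgebraic, $E(t)\ge t^d$ for some $d$ and all small $t$. We have $E(t)\le kE'(t)+\mathsf{gap}_k$. Taking $t=1/(2k)$ gives $\mathsf{gap}_k\ge(2k)^{-d}/2$ for large $k$, a contradiction. ∎

**Lemma 2.** *A resolvable function is conical on its corner near $0$.*

*Proof.* We use induction over Definition 4. Only rule 3 needs an argument. Put $u=(\xi,\xi_I/r)$. In a sector around $\omega$ we have $f/r=(e/r)f_\omega(\xi')$. Both $e/r$ and $\xi'$ are Nash functions of $u$ near $(0,\omega)$, so there $f/r$ is a conical function of $u$.

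By locality, $f/r=F(u)$ on all of $Q\setminus\{r=0\}$ near $0$, with $F$ conical. Hence $f=\hat F(r,r\xi,\xi_I)$, which is conical in $\xi$. By continuity the equality also holds where $r=0$. ∎

Let $\mathfrak a$ be a nonzero ideal of Nash germs at $0$. A *chart* for $(Q,\mathfrak a)$ consists of a corner $Q'$, a Nash germ $\pi\colon(\mathbb R^n,0)\to(\mathbb R^n,0)$ with $\pi(Q')\subseteq Q$, and a generator $x$ of the pulled-back ideal $\pi^*\mathfrak a$ that is positive on $Q'$.

**Lemma 3.** *Let $f$ be continuous on $Q$. If $(f\circ\pi)/x$ is resolvable for every chart for $(Q,\mathfrak a)$, then $f$ is resolvable.*

*Proof.* We use Hironaka's theorem for marked ideals of order one [22, Theorem 2.4.1]. Take a smooth irreducible variety in characteristic zero, a nonzero ideal sheaf, and a simple normal crossings divisor. Then a finite sequence of blow-ups turns the ideal into the unit ideal, under the following rules.

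- Each centre is smooth, lies in the zero set of the current ideal, and has simple normal crossings with the current divisor. It may be a hypersurface.
- The ideal is pulled back and divided once by the exceptional ideal.
- The exceptional divisor is added to the strict transform of the current divisor.

The finitely many generators of $\mathfrak a$ are regular functions on an étale neighbourhood of $0$ [3, 9]. Apply the theorem there, with the walls as divisor. We use induction on the number of blow-ups, for all corners at real points whose walls belong to the current divisor.

If no blow-up remains, then $\mathfrak a=(1)$, and we use the chart $\pi=\mathrm{id}$, $x=1$. A centre that misses our point can be skipped. Otherwise choose coordinates in which the centre is $\{\xi_I=0\}$ and $Q$ is still a corner.

For each direction $\omega$, the walls of $Q_\omega$ belong to the new divisor, and the new ideal is the pullback of $\mathfrak a$ divided by $e$. A chart for this ideal on $Q_\omega$, with generator $x$, yields a chart for $(Q,\mathfrak a)$ with generator $ex$. So $f_\omega$ is resolvable by induction, and rule 3 applies. ∎

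Functions $H_1,\dots,H_q$ on $\mathbb R^n\times\mathbb R^m$ *pin down* a map $f$ into $\mathbb R^m$ if, for every $\xi$ in its domain, some $j$ satisfies
$$H_j(\xi,f(\xi))=0\qquad\text{and}\qquad\|z-f(\xi)\|\le|H_j(\xi,z)|\ \text{ for all }z.\tag{6}$$
We call such a $j$ *active* at $\xi$.

The next lemma is our implicit function theorem. Its proof centres the unknown, makes an ideal of coefficients principal, and rescales. This pattern is used for roots of polynomials in [8, 19].

**Lemma 4.** *Let $f\colon Q\to\mathbb R^m$ be continuous, have a limit at $0$, and be pinned down by conical functions. Then its components are resolvable.*

*Proof.* Translate the limit to $0$. For $\xi\in\overline Q$ and $z$ near $0$, write
$$y_i=\theta_i\big(A_i(\xi,z,y_1,\dots,y_{i-1})\big)\quad(1\le i\le N),\qquad H_j=B_j(\xi,z,y).\tag{7}$$
Here $\theta_i$ is an operation (3), and the vector $A_i$ takes values in its closed domain cone. Initially the $A_i$ and $B_j$ are affine. We prove the claim when they are arbitrary Nash germs and (6) holds only for $z$ in a fixed neighbourhood of $0$. The proof is by induction on $N+q$.

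*Step 1: Reductions.* If $A_i$ is nonzero at the base point, then $\theta_i$ is Nash there. Substituting for $y_i$ lowers $N$. If some $j$ is not active arbitrarily close to $0$, dropping it lowers $q$.

So assume that neither happens. Then all $A_i$ and $y_i$ vanish at the base point. Passing to the limit in (6) gives $H_j(0,0)=0$ and $\|z\|\le|H_j(0,z)|$ for all $j$.

*Step 2: Centring.* Let the Nash map $R(\xi,z)$ list all components of the $A_i(\xi,z,0)$ and all $B_j(\xi,z,0)$. Since $|\theta_i(A)|=O(\|A\|)$, induction on $i$ gives $|y_i|=O(\|R\|)$. Hence $|H_j|=O(\|R\|)$.

It follows that $\|z\|=O(\|R(0,z)\|)$, so $\partial_zR(0,0)$ is injective. Choose $m$ components $\tilde R$ of $R$ with invertible $z$-derivative, and let $z_0(\xi)$ be the Nash solution of $\tilde R=0$. By rule 2 we may subtract $z_0$ from $z$ and $f$. Thus we assume that $\tilde R(\xi,0)=0$.

Let $\mathfrak a$ be generated by the components of $R(\xi,0)$. Taking $z=0$ in (6) gives
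$$\|f(\xi)\|=O(\|R(\xi,0)\|).\tag{8}$$
If $\mathfrak a=0$, then $f=0$. Otherwise fix a chart $(Q',\pi,x)$. By Lemma 3, it suffices to show that $f'=(f\circ\pi)/x$ has resolvable components. Note that $x(0)=0$, and that $f'$ is bounded by (8).

*Step 3: Rescaling.* Define
$$A_i'(\xi',z',y')=A_i(\pi(\xi'),xz',xy')/x,$$
and define $B'_j$ likewise. These maps are Nash near every point with $\xi'=0$. Indeed, $x$ divides $A_i(\pi(\xi'),0,0)$ by the choice of $\mathfrak a$, and it divides the remainder by Taylor's formula. The same holds for $B_j$.

Each $\theta_i$ is positively homogeneous, and $x>0$ on $Q'$. So the primed maps form a system (7), with $y'_i=y_i/x$ and $H'_j=H_j/x$ on $Q'$. By induction on $i$, this system extends continuously to $\overline{Q'}$. The $H'_j$ satisfy (6) for $f'$, with $z'$ in any given bounded set, once $\xi'$ is close enough to $0$.

Each cluster value of $f'$ at $0$ is reached along a sequence with a fixed active index $j$. By (6), it is then the only zero of $H'_j(0,\cdot)$. So the cluster set is finite. It is also connected, since $f'$ is bounded and continuous on a corner. Hence $f'$ has a limit $z^*$.

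*Step 4: Progress.* Suppose that all $A'_i$ and all $H'_j$ vanish at $(\xi',z')=(0,z^*)$. Then $y'=0$ there, and therefore
$$\frac{R(\pi(\xi'),0)}{x(\xi')}\bigg|_{\xi'=0}+\partial_zR(0,0)\,z^*=0.$$
The components $\tilde R$ give $z^*=0$. So the first term vanishes, which is impossible because $x$ generates $\pi^*\mathfrak a$.

Thus some $A'_i$ or some $H'_j$ is nonzero at the new base point. In the second case $j$ is inactive nearby. In both cases Step 1 lowers $N+q$, and the induction hypothesis applies to $f'$. ∎

**Corollary 1.** *If a continuous map on a closed cube is pinned down by conical functions, then its components are conical, and they are resolvable at every point. This applies in particular to a continuous function that agrees at each point with one of finitely many conical functions $h_j$.*

*Proof.* Combine Lemmas 4 and 2 with continuity and locality. For the last claim take $H_j=z-h_j$. ∎

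**Lemma 5.** *The value $v$ of a matrix game with entries in $[0,1]$ is a conical function of the entries.*

*Proof.* By [21], there are a square submatrix $Z$ and probability vectors $\rho,\sigma$ with $\rho^{\mathsf T}Z=v\mathbf 1^{\mathsf T}$ and $Z\sigma=v\mathbf 1$. Subtract the first row from the other rows, and then the first column from the other columns. Call the result $Z'$. Then $Z'-vE_{11}$, where $E_{11}$ is the top left matrix unit, has left null vector $(1,\rho_2,\rho_3,\dots)$ and right null vector $(1,\sigma_2,\sigma_3,\dots)$.

Let $a$ be an entry of largest modulus in the block obtained by deleting the first row and column. The null vectors show that every entry except the top left one has modulus at most $|a|$. If the block is empty or zero, then $v=Z'_{11}$.

Otherwise pivot on $a$, and delete its row and column. Each remaining entry changes by a term $-bc/a$ with $|b|,|c|\le|a|$, which is an instance of (3). The null vectors survive with one coordinate deleted, so we can repeat the step.

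There are finitely many choices of submatrix and pivots, and each gives a conical function by extension. As $v$ is continuous, Corollary 1 applies. ∎

*Proof of Theorem 2, (a) ⇒ (b) ⇒ (c).* The first implication holds because $\mathsf{gap}_k$ decreases geometrically in EC-free games. Assume (b), and take $C$ from Lemma 1. Let $\bar z$ be $z$ truncated coordinatewise to $[0,1]$. By Lemma 5, the function
$$H(w,z)=\|z-\bar z\|+C\,\|\mathsf{Pre}_w(\bar z)-\bar z\|$$
is conical on $W\times\mathbb R^S$. It pins down $\mathsf{val}$, so $g$ is conical by Corollary 1. ∎

### B.3 From Conical Functions to Games

**Lemma 6.** *A Nash germ $\varphi$ at $0$ equals $\Phi(p)$ near $0$, where $\Phi$ is an EC-free form and the payoffs are affine. All payoffs can be chosen arbitrarily close to the tangent of $\varphi$ at $0$.*

*Proof.* First consider polynomials on $[-1,1]^l$. Functions $\Phi(p)$ with affine $p$ form a vector space, by (1), averaging and exchange of players. For products, let $|b|,|c|\le1$. Let the players choose signs $\rho,\sigma$, with payoff
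$$\rho c+\sigma b-\rho\sigma=bc-(\rho-b)(\sigma-c).$$
Mixing with means $b$ and $c$ shows that the value is $bc$. So every polynomial has the form $\Phi(p)$ on $[-1,1]^l$.

By (1), we may assume that $\varphi$ has tangent $0$. By the Artin–Mazur lemma [3, 9], $\varphi$ is the first component of the solution $\zeta(\xi)$, with $\zeta(0)=0$, of a polynomial system whose $\zeta$-derivative is invertible at the origin. Subtract the linear part of $\zeta$, and multiply the system by the inverse of that derivative. It now reads $\zeta=P(\xi,\zeta)$, where $P$ has no terms of degree below $2$.

A homogeneous part of degree $d$ satisfies $P_d(\xi,\zeta)=\delta^dP_d(\xi/\delta,\zeta/\delta)$. So, on the box of radius $\delta$, each component of $P$ is the value of an EC-free game with payoffs $\alpha(\xi)+\beta\cdot\zeta$, all of whose coefficients are $O(\delta)$. Choose $\delta$ so small that always $\|\beta\|_1\le1/2$.

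Take these games together with their mirror images, in which the players are exchanged and the payoffs are negated. Replace each terminal $\alpha+\beta\cdot\zeta$ by a lottery. With probability $|\beta_j|$ it starts the $j$-th game or its mirror image, according to the sign of $\beta_j$. Otherwise it stops with payoff $\alpha/(1-\|\beta\|_1)$.

The resulting game is EC-free, since each lottery stops with probability at least $1/2$. The values of its starting states form the unique fixpoint of a contraction. For small $\xi$, this fixpoint is $(\zeta(\xi),-\zeta(\xi))$. All payoffs have coefficients $O(\delta)$. ∎

We assemble functions by the max–min argument familiar from the lattice Stone–Weierstrass theorem and from [18].

*Patching.* Suppose that for all points $a,b$ of a compact set, a function $h_{a,b}$ satisfies $h_{a,b}\ge f$ near $a$ and $h_{a,b}\le f$ near $b$. For fixed $a$, a finite minimum of these functions is at most $f$ everywhere and equals $f$ near $a$. A finite maximum of such minima equals $f$.

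**Lemma 7.** *Let $D$ be a nonempty compact convex subset of an open set $K$ in a Euclidean space. Let $\omega,\omega'$ be nonzero vectors on different rays. Suppose that*
$$\lambda c-\mu c'\le\max_{\kappa\in D}\kappa\cdot(\lambda\omega-\mu\omega')\qquad\text{for all }\lambda,\mu\ge0.$$
*Then some $\kappa\in K$ satisfies $\kappa\cdot\omega>c$ and $\kappa\cdot\omega'<c'$.*

*Proof.* The compact convex set $\{(\kappa\cdot\omega-c,\ c'-\kappa\cdot\omega'):\kappa\in D\}$ cannot be strictly separated from the nonnegative quadrant, so it meets the quadrant. To the resulting $\kappa$, add a small vector that is positive on $\omega$ and negative on $\omega'$. ∎

A resolvable $f$ is Lipschitz and semialgebraic by Lemma 2, and we extend it continuously to $\overline Q$. Let $\partial f$ be the compact set of limits of $\nabla f(\xi)$ as $\xi\to0$ through smooth points of $f$ in $Q$.

**Lemma 8.** *Let $f$ be resolvable, and let $K\supseteq\partial f$ be open and convex. Then $f=\Phi((\varphi_\tau)_\tau)$ on $Q$ near $0$, for an EC-free form $\Phi$ and Nash germs $\varphi_\tau$ with $\varphi_\tau(0)=f(0)$ and $\nabla\varphi_\tau(0)\in K$.*

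*Proof.* We use induction over Definition 4. The claim holds for $f=0$. It is preserved by rule 2, which transforms $\partial f$ and $K$ affinely. Consider rule 3. Then $f(0)=0$, and we put $c_\omega=f_\omega(0)$.

For an affine function $c+\kappa'\cdot\xi'$, the product $e\,(c+\kappa'\cdot\xi')$ is a polynomial in $\xi$ without constant term. Its linear part is
$$T_\omega(c,\kappa')=c\,e+\sum_{i\in I\setminus\{i_0\}}\kappa'_i(\xi_i-\omega_ie),$$
which we identify with its gradient. Applying the chain rule to $f=ef_\omega$ gives
$$\partial f=\bigcup_\omega T_\omega(c_\omega,\partial f_\omega)\subseteq\mathbb R^I.$$
We patch over the set of directions, with sectors as neighbourhoods.

*Case A: $\omega=\omega'$.* Apply the induction hypothesis to $f_\omega$ and the open convex set $\{\kappa':T_\omega(c_\omega,\kappa')\in K\}$. Then apply Lemma 6 to the resulting Nash germs. This writes $f_\omega=\Phi(p)$ with affine payoffs $c+\kappa'\cdot\xi'$, all satisfying $T_\omega(c,\kappa')\in K$. By (1), $f=\Phi(ep)$ in a sector around $\omega$. The payoffs $ep$ are of the required kind.

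*Case B: $\omega\ne\omega'$.* Let $D$ be the convex hull of $\partial f$. Since $Q$ is convex, the mean value inequality gives, for $\lambda,\mu\ge0$ and $t\downarrow0$,
$$f(t\lambda\omega)-f(t\mu\omega')\le t\max_{\kappa\in D}\kappa\cdot(\lambda\omega-\mu\omega')+o(t).$$
The left side is $t(\lambda c_\omega-\mu c_{\omega'})+o(t)$. Lemma 7, applied in $\mathbb R^I$, gives $\kappa\in K\cap\mathbb R^I$ with $\kappa\cdot\omega>c_\omega$ and $\kappa\cdot\omega'<c_{\omega'}$. So $\kappa\cdot\xi$ lies above $f$ in a sector around $\omega$, and below $f$ in a sector around $\omega'$.

Patching represents $f$ on $Q\setminus\{r=0\}$ near $0$. By continuity it represents $f$ on $Q$ near $0$. ∎

**Lemma 9.** *Let $g$ be conical on $W$. Let $K$ be an open convex set of affine functions that contains the closure of the set of tangents of $g$. Then $g=\Phi(p)$ on $W$, for an EC-free form $\Phi$ and payoffs in $K$.*

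*Proof.* We patch over $W$. By Corollary 1, $g$ is resolvable at each $w\in W$. Apply Lemma 8 there, with the set of gradients of those members of $K$ that take the value $g(w)$ at $w$. Together with Lemma 6, this represents $g$ near $w$ with payoffs in $K$.

For $w\ne w'$, consider the function $(\lambda,\lambda u)\mapsto\lambda g(u)$ on the convex cone over $W$. Its gradients are the coefficient vectors of the tangents of $g$. Their closed convex hull $D$ is a compact subset of $K$. By the mean value inequality, Lemma 7 applies to $(1,w)$ and $(1,w')$, with $c=g(w)$ and $c'=g(w')$. It gives a member of $K$ that lies above $g$ near $w$ and below $g$ near $w'$. ∎

*Proof of Theorem 2, (c) ⇒ (a).* Apply Lemma 9 with $K$ the set of all affine functions. Then use (1) to rescale the payoffs into $[0,1]$. ∎

*Proof of Theorem 3.* The function $g$ is a sup-inf of members of $\Sigma$. Its homogeneous extension $G(\lambda,\lambda u)=\lambda g(u)$ therefore satisfies $G(a)-G(b)\le\max_{\kappa\in\Sigma}\kappa\cdot(a-b)$. Hence all tangents of $g$ lie in $\Sigma$.

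The tangents of $(1-\eta)g+\eta\ell$ thus lie in $(1-\eta)\Sigma+\eta\ell$, a compact subset of the interior of $\Sigma$. Apply Lemma 9 with this interior as $K$. Each payoff is then a convex combination of $0,1,w_1,\dots,w_n$, so we can replace its terminal by a lottery over the standard terminals. Under the additional hypothesis, the same argument applies with $\eta=0$. ∎

## C Proofs for the Arc Test

**Lemma 10.** *If $B$ is an Arf ring and $e\in B$ is nonzero of positive order, then $\mathbb R+eB$ is an Arf ring.*

*Proof.* It is a closed subalgebra because $e\in B$. Its elements of order $0$ are invertible in it, by the geometric series. If $a$ has positive order and $b,c$ have at least that order, then $a,b,c\in eB$. So $bc/a\in eB$. ∎

*Proof of Theorem 4.* **Necessity.** Let $A=\mathsf{Arf}(\gamma)$. We show by induction that every conical function, restricted to $\gamma$, is a convergent series in $A$. Only operation (3) with $a\ne0$ along $\gamma$ needs an argument.

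For small $t$ we have $|a|=\pm a$ with a fixed sign, and $\operatorname{ord}b_i\ge\operatorname{ord}a$. The set
$$A_a=\{b/a:\ b\in A,\ \operatorname{ord}b\ge\operatorname{ord}a\}$$
is a closed subalgebra of $\mathbb R[[t]]$, by the Arf property. By Taylor expansion it contains $\varphi(b/|a|)$. Hence $\theta(a,b)\in aA_a\subseteq A$.

**One parameter.** The arcs $w\pm t$ show that the arc condition forces integer exponents. If all exponents are integers, then near each point $g$ is a continuous selection from at most two Nash germs. So $g$ is conical, by Corollary 1 and locality.

**Two parameters.** Let $f$ be continuous and semialgebraic on a corner $Q\subseteq\mathbb R^2$. Suppose that $f\circ\gamma\in\mathsf{Arf}(\gamma)$ for all analytic arcs that start at $0$ and run in $Q$. We show that $f$ is resolvable. Lemma 2, locality and Theorem 2 then finish the proof.

We use the Abhyankar–Jung theorem [20]. Consider a polynomial in $Z$ with analytic coefficients in $\xi$, whose leading coefficient and discriminant are monomials times units. On each open quadrant near $0$, its roots are convergent series in $|\xi_1|^{1/N}$ and $|\xi_2|^{1/N}$, divided by a monomial, for some $N$.

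*Step 1: The function $f$ has a limit at $0$.* By curve selection $f$ is bounded, so its cluster set is an interval. Suppose that this interval has interior points. By connectedness, $f$ takes each interior value $c$ arbitrarily close to $0$. Choose a semialgebraic map $\chi(c,u)\in Q$, for small $u>0$, with $\|\chi(c,u)\|\le u$ and $f(\chi(c,u))=c$.

For all but finitely many $c_0$, the map $\chi$ is continuous on $u>0$ near $(c_0,0)$, and the Abhyankar–Jung theorem applies there with monomials in $u$ alone. Since $\chi$ is bounded, $\chi(c,u^N)$ extends analytically to a neighbourhood of $(c_0,0)$ for some $N$.

The arc $\gamma(t)=\chi(c_0+t,t^{2N})$ has components of order at least $2$. So $\mathsf{Arf}(\gamma)\subseteq\mathbb R+t^2\mathbb R[[t]]$. But $f\circ\gamma=c_0+t$, a contradiction. We may therefore subtract the limit and assume that it is $0$.

*Step 2: The induction.* The function $f$ is a root of a polynomial $P(\xi,Z)$ with Nash coefficients and nonzero discriminant. Let $\Delta$ be the product of the leading coefficient, the discriminant and the equations of the walls. By resolution of plane curves, finitely many blow-ups of real points make $\Delta$ a monomial times a unit at every real point over $0$. We use induction on their number.

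*Step 3: No blow-up is needed.* In suitable coordinates, $f=\sum c_{ab}|\xi_1|^a|\xi_2|^b$ on each open quadrant in $Q$. The exponents lie in $\frac1N\mathbb Z$ and are bounded below.

Restrict $f$ to the arc $|\xi_1|=\lambda t^i$, $|\xi_2|=t^j$. If $c_{ab}\ne0$, the coefficient of $t^{ia+jb}$ is a nontrivial finite sum of powers of $\lambda$, so it is nonzero for some $\lambda>0$. Hence $ia+jb$ is a nonnegative integer for all $i,j\ge1$. It follows that $a$ and $b$ are nonnegative integers. So $f$ is a continuous selection from finitely many Nash germs, and Lemma 4 applies.

*Step 4: The origin is blown up.* Take $I=\{1,2\}$. The transform $f_\omega$ is a root of $P(\xi,eZ)$. Since $\Delta(0)=0$, the pullback of $\Delta$ is divisible by $e$. So the corresponding product for $f_\omega$ divides a power of this pullback, and it needs fewer blow-ups.

Let $\gamma'$ be an arc in $Q_\omega$ starting at $0$, and let $\gamma$ be its image in $Q$. The components of $\gamma$ lie in $e\,\mathsf{Arf}(\gamma')$, where $e$ is evaluated along $\gamma'$. Lemma 10 gives
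$$\mathsf{Arf}(\gamma)\subseteq\mathbb R+e\,\mathsf{Arf}(\gamma').$$
As $f\circ\gamma$ has no constant term, $f_\omega\circ\gamma'\in\mathsf{Arf}(\gamma')$. By induction every $f_\omega$ is resolvable, and hence so is $f$. ∎

*Verification of Example 2.* The right side of (5) equals
$$\mathbb R+t^5\big(\mathbb R+t^2(\mathbb R+t^2\mathbb R[[t]])\big).$$
This is an Arf ring, by three applications of Lemma 10. Along $(t^5,t^7)$, equation (4) gives $z=t^8+o(t^8)$.

Now take any analytic arc. The claim of integer exponents is clear if $g=w_2$ or $w_1=0$ along the arc. If $w_1(0)>0$, it follows from the implicit function theorem applied to (4).

In the remaining case, $w_1(0)=0$ and $z<w_2$ for small $t>0$. Then $z^2\le(w_1-z)^3\le4w_2^2$, so $z=o(w_1)$ and $w_1^3=O(w_2^2)$. With $z=w_2\zeta$, equation (4) becomes
$$\zeta(1+\zeta)(1+w_2\zeta)+w_2\zeta^3=\frac{w_1^3}{w_2^2}-\frac{3w_1^2}{w_2}\,\zeta+3w_1\zeta^2.$$
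All coefficients are analytic in $t$, and the last two vanish at $t=0$. The left side has positive derivative for $\zeta\ge0$. By the implicit function theorem $\zeta$ is analytic in $t$, and so is $g=w_2\zeta$. ∎
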